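# Channel bundles with reversible blockage beyond unit capacity: the Erlang law at high intensity and the collapse of the flux at large capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson flow of intensity $\Lambda$ is shared by the open members of a bundle of $N_c$ channels. Particles cross a channel in time $\tau$, and a channel that holds $N$ of them is blocked for a time $\tau_b$. For coupled channels, the steady state was known only for $N=1$. We prove for every $N$ and $N_c$ that the number of blocked channels follows Erlang's law with load $\Lambda\tau_b/N$, up to an error that vanishes for $N=1$ and is exponentially small at high intensity. For fixed $N_c\ge2$ and $\tau_b>\tau$, we then prove that as $N\to\infty$ the exiting flux reaches its maximum and collapses within a window $\Lambda\tau=NN_c+O(\sqrt{N\ln N})$, and we compute the jump. For two channels, or for any number of channels with sufficiently long blockages, we obtain the entire limiting flux curve away from the threshold.

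## I. Introduction

Filters, membranes and communication systems carry a random flow through several narrow passages in parallel. When one passage clogs, its share goes to the others, which become more likely to clog in turn. Even if every blockage is eventually cleared, a small increase of the input can therefore cause a large loss of throughput.

Gabrielli, Talbot and Viot [1] described a single passage by a model with Poisson arrivals, a constant transit time, and a blockage triggered by the presence of two particles. Later work added blockages of finite duration [2], a general capacity $N$ [3] and several channels [4]. Variants with exponentially distributed times are finite Markov chains and can be solved by linear algebra [5,6].

Barré, Page, Talbot and Viot [7] considered constant transit and blockage times. They found the steady state of one channel for $N\le3$. For a bundle of $N_c$ coupled channels they solved the case $N=1$, which gives Erlang's formula [8], and studied $N>1$ by simulation. At large $N$ they observed an abrupt passage from free flow to a flow made of released particles. They fitted the high-intensity flux and the position of the maximum, and asked for relations describing the transition for general $N$ and $N_c$.

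Here we extend their bundle result to every capacity, with an explicit error bound (Theorem 1). We also determine the position and size of the transition for $N\to\infty$, with $N_c\ge2$ and $\tau_b>\tau$ fixed (Theorem 2).

Several ingredients come from earlier work. A bundle without transits is a closed processor-sharing network, whose product-form steady state is classical [9,10]. Our bound on its relaxation time adapts the method of space-time Poincaré inequalities [11,12]. Estimating a transition probability by the cost of a control is standard in large deviation theory [13]. The deterministic dynamics of the gaps between cyclic jobs sharing a resource is studied in Ref. [14], and we claim no novelty for the linear gap map used below.

Section II defines the model and proves the Erlang law. Section III treats large capacities, and Sec. IV draws the consequences for transport efficiency. Section V describes what remains open. Two longer arguments are given in the appendices.

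## II. Bundle model

We write $m=N_c$ and let $n$ be the number of open channels. Particles arrive as a Poisson process of intensity $\Lambda$. Each enters an open channel chosen uniformly, or is rejected if $n=0$. A channel blocks as soon as it holds $N$ particles. After a time $\tau_b$ it releases them and reopens. A particle whose channel stays open for a time $\tau$ after its entry leaves the channel. We call this event a *transit*.

A pause of length $\max(\tau,\tau_b)$ in the arrivals empties the bundle, so the process regenerates and has a unique steady state. Let $P(k)$ be the stationary probability that $k$ channels are blocked. The open probability and the exiting flux are

$$P_o=1-P(m),\qquad J=\Lambda P_o. \tag{1}$$

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $m$. The total variation distance is $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

### A. Solvable limit: no transits

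Suppose first that transits are suppressed. An open channel is then described by its occupancy in $\{0,\dots,N-1\}$, and a blocked channel by the age of its blockage in $[0,\tau_b)$. Let $z$ be the state of the bundle and $S_t$ its transition kernel.

Let $\sigma$ be the product over channels of the measure that gives weight 1 to each occupancy and density $\Lambda$ to the age. Each factor has mass $W=N+\Lambda\tau_b$. Define the probability measure

$$\pi(dz)=\frac{n(z)!}{Z}\,\sigma(dz),\qquad W^m\le Z\le m!\,W^m. \tag{2}$$

This is the stationary product form of Refs. [9,10]. To check it, take a test function $f$ that is smooth in the ages and has the same value at age $\tau_b$ as at occupancy 0. Fix all channels but one, and let $n'$ of the fixed ones be open. Entries into the remaining channel change the mean of $f$ at the telescoping rate

$$\frac{(n'+1)!}{Z}\,\frac{\Lambda}{n'+1}\,\big[f(\text{age }0)-f(\text{occupancy }0)\big].$$

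Its ageing contributes $(n'!\,\Lambda/Z)[f(\text{age }\tau_b)-f(\text{age }0)]$, and the two terms cancel.

The states with $k$ blocked channels have total weight $\binom mk(m-k)!\,N^{m-k}(\Lambda\tau_b)^k/Z$. This equals

$$E_k(a)=\frac{a^k/k!}{\sum_{j=0}^m a^j/j!},\qquad a=\frac{\Lambda\tau_b}{N}. \tag{3}$$

To pass to finite $\tau$, we need to know that the constant blockage time does not cause exponentially slow relaxation.

**Lemma 1.** There is a time $t_*\le CW^{m+3}/\Lambda$ such that $\|S_{t_*}(z,\cdot)-\pi\|\le1/(4Z)$ for every state $z$.

The proof is in Appendix A.

### B. Finite transit time: arbitrary $N$

**Theorem 1.** For all $N,m\ge1$ and $\Lambda,\tau,\tau_b>0$,

$$\sum_{k=0}^m\big|P(k)-E_k(a)\big|\le C\,(N+\Lambda\tau_b)^{m+3}\,q,\qquad q=e^{-\Lambda\tau/m}\sum_{j=0}^{N-2}\frac{(\Lambda\tau/m)^j}{j!}. \tag{4}$$

*Proof.* An open channel is fed at rate at least $\Lambda/m$. A particle transits only if its channel stays open and receives at most $N-2$ further particles during the next time $\tau$. This has probability at most $q$, so the stationary rate of transits is at most $\Lambda q$.

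Let $\mu$ be the stationary law of the occupancies and blockage ages. Run the stationary bundle and the bundle without transits from the same state, with the same arrivals and choices of channel. They agree until the first transit, so

$$\|\mu-\mu S_{t_*}\|\le t_*\Lambda q.$$

By Lemma 1, any two rows of $S_{t_*}$ are at distance at most $1/2$. Hence $\|\mu S_{t_*}-\pi\|\le\frac12\|\mu-\pi\|$. The triangle inequality gives $\|\mu-\pi\|\le2t_*\Lambda q$, and Eq. (4) follows. ∎

For $N=1$ we have $q=0$, and we recover the exact bundle solution of Ref. [7]. For fixed $N,m,\tau,\tau_b$, the error decays exponentially in $\Lambda$. Thus $J=\Lambda[1-E_m(a)]$ holds to all orders in $1/\Lambda$. The first terms are

$$J=\frac{Nm}{\tau_b}\left[1-\frac{N}{\Lambda\tau_b}-(m-2)\Big(\frac{N}{\Lambda\tau_b}\Big)^2+\cdots\right]. \tag{5}$$

The leading correction therefore has coefficient 1, where the fit of Ref. [7] has $3/2$.

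## III. Large capacity

We introduce the reduced intensity

$$x=\frac{\Lambda\tau}{Nm}.$$

**Theorem 2.** Fix $m\ge2$ and $\tau_b>\tau$. There are constants $\delta_0>0$, $C_*$ and $K\ge1$, depending only on $m$, such that the following holds for all sufficiently large $N$, with $\delta_N=C_*\sqrt{\ln N/N}$.

(a) If $x\ge1+\delta_N$, then $|P_o-1+E_m(a)|\le1/N$.

(b) If $1-\delta_0\le x\le1-\delta_N$, then $1-P_o\le e^{-N(1-x)^2/8}$.

(c) If $\tau_b>K\tau$, then for every fixed $x<1$ the probability $1-P_o$ decays exponentially in $N$. For $m=2$ one may take $K=1$.

In particular,

$$\lim_{N\to\infty}\frac{J\tau}{Nm}=\begin{cases}x,&1-\delta_0\le x<1,\\[2pt] x\,\big[1-E_m(xm\tau_b/\tau)\big],&x>1.\end{cases} \tag{6}$$

Under the hypothesis of (c), the first line holds for all $0<x<1$. Since $a[1-E_m(a)]=\sum_kkE_k(a)<m$, the second line is smaller than $\tau/\tau_b$. The limit is therefore discontinuous at $x=1$. For example, with $m=2$ and $\tau_b=4\tau$ the flux falls to $9/41$ of its peak.

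Part (a) follows from Theorem 1. For $x\ge1$, the Chernoff bound gives

$$q\le e^{-N(x-1-\ln x)}\le e^{-N(x-1)^2/(2x)}, \tag{7}$$

while $W\le N^2x$ for large $N$. It suffices to take $C_*$ large.

For $x<1$, free flow lasts for an exponentially long time. The difficulty is to show that a jam ends much sooner, although channels that reopen at different times overload one another. We prove (b) in this section and (c) in Appendix B.

### A. Return to the calm state

In the proofs of (b) and (c) we take $N/\Lambda$ as the unit of time. Then $\Lambda=N$ and $\tau=mx<m$. We assume $\tau\ge1$, leaving the easy case $\tau<1$ to Appendix B.

The bundle is *calm* at time $t$ if all channels are open throughout $[t-\tau,t]$. The *virtual time* $A$ is defined by $dA=dt/n$ when $n\ge1$, and $dA=0$ when $n=0$.

To estimate the probability of becoming calm, we *steer* the bundle. This means feeding the open channel $i$ at rate $N/[n(1+\xi_i)]$, where the *bias* $\xi_i\in[-\frac14,\frac14]$ may depend on the past. The *cost* of the steering is $\int\sum_{i\ \rm open}\xi_i^2\,dA$.

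**Lemma 2.** Suppose that from every initial state some steering of cost at most $(1-x)^2/16$ makes the bundle calm at some time in $[\tau,t_1]$, with probability at least $1/2$. Then the unsteered bundle satisfies

$$1-P_o\le e^{-N}+8mN^2t_1\,e^{-N(1-x)^2/4}. \tag{8}$$

*Proof.* Put $s_i=1/(1+\xi_i)$. The relative entropy of the steered law with respect to the original one is

$$H=N\,\mathbb E_{\rm steered}\int\sum_{i\ \rm open}(s_i\ln s_i-s_i+1)\,dA\le \frac{N(1-x)^2}{8},$$

because $s\ln s-s+1\le(s-1)^2\le2\xi^2$. Let $p$ be the unsteered probability of being calm at some time in $[\tau,t_1]$. The entropy inequality gives $\frac12\ln(1/p)\le H+\ln2$. Hence, from every state,

$$p\ge p_0=\tfrac14e^{-N(1-x)^2/4}.$$

Next, give each particle an independent uniform channel label, which it follows whenever all channels are open. A calm period ends only if $N$ particles with the same label arrive within a time $\tau$. By the Chernoff bound, the rate of such events is at most

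$$N\Pr\{\mathrm{Poisson}(Nx)\ge N-1\}\le \frac Nx\,e^{-N(x-1-\ln x)}\le mN e^{-N(1-x)^2/2}.$$

Suppose that the stationary bundle is not calm at time 0, and let $j=\lceil N/p_0\rceil$. Either the bundle was never calm in $[-jt_1,0]$, or a calm period ended in that interval. The first event has probability at most $(1-p_0)^j\le e^{-N}$. The probability of the second is at most the last term of Eq. (8). ∎

In the steered bundle, the entries into channel $i$ can be represented as

$$\Pi_i\Big(N\int \mathbf 1_{\{i\ \rm open\}}\frac{dA}{1+\xi_i}\Big),$$

with independent unit Poisson processes $\Pi_i$. Given a small $\kappa>0$, call a run *regular* if

$$|\Pi_i(Nv')-\Pi_i(Nv)-N(v'-v)|\le\kappa N$$

for all $i$ and all $0\le v\le v'\le2t_1$ with $v'-v\le2m$. The exponential maximal inequality and a union bound give

$$\Pr\{\text{not regular}\}\le Ct_1e^{-\kappa^2N/C}. \tag{9}$$

It suffices to describe the steering on regular runs, since on other runs it can be switched off when its budget is spent. Regular runs have three elementary properties.

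**(F1)** A channel that opens and keeps the bias $\xi$ cannot block before a virtual time $1+\xi-2\kappa$ has elapsed. It blocks within a virtual time $1+\xi+2\kappa$, unless it has lost a particle by transit.

**(F2)** A channel that is open with bias $\xi$ throughout $[t-\tau,t]$ holds $N[A(t)-A(t-\tau)]/(1+\xi)$ particles at time $t$, up to an error $\kappa N$.

**(F3)** Suppose that all channels are blocked just before a time $o$ at which one of them opens. Let $w$ be the value that $A(o+\tau)-A(o)$ would take if no channel blocked. This number is known at time $o$. If all channels receive a bias $\xi$ with $w\le1+\xi-2\kappa$, then none blocks, and the bundle is calm a time $\tau$ after the last reopening.

For (F3), note that $n$ is nondecreasing until a blockage occurs. Every interval of length at most $\tau$ after $o$ thus has virtual length at most $w$. All occupancies are then at most $N[w/(1+\xi)+\kappa]<N$.

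### B. Nearly synchronized channels

Put $\epsilon=m-\tau=m(1-x)$. We take parameters

$$8\kappa\le\theta\le\epsilon\le\epsilon_0,$$

where $\epsilon_0=m\delta_0$ is small, and we set $y_0=2m^2\epsilon$. Regular runs now have a fourth property.

**(F4)** If an unbiased channel is open throughout $[t-\tau,t]$, then all channels are open throughout $[t-\tau+y_0,\,t-y_0]$.

Indeed, if $n<m$ for a total time $y$ in this window, its virtual length is at least $\tau/m+y/m^2$. By (F2) the virtual length is at most $1+\kappa$, so $y<y_0$. Since $\tau_b>\tau$, any blocked period that meets the window contains one of its endpoints. This proves (F4).

It follows that one blockage triggers others. If a channel blocks at time $b$ and $y_0\le y\le1$, then

$$\text{no unbiased channel is open throughout }[b+y-\tau,\ b+y]. \tag{10}$$

We say that a *round* starts at $o_1$ if all channels are blocked just before $o_1$ and reopen at times $o_1\le\dots\le o_m$. We relabel the channels in this order in each round. The round is *tight* if $o_m-o_1$ is below a sufficiently small constant depending only on $m$.

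In a tight round all channels open before any blocks. The virtual opening times $\alpha_i=A(o_i)$ then have gaps

$$g_i=\alpha_{i+1}-\alpha_i=\frac{o_{i+1}-o_i}{i},\qquad 1\le i<m.$$

Define $|g|=\sum_ig_i$ and

$$\ell(g)=\sum_i(m-i)g_i,\qquad h(g)=\sum_i\min(i,m-i)\,g_i,\qquad (Mg)_i=\frac{m-i}{i}\,g_i. \tag{11}$$

Thus $\ell=\sum_j(\alpha_j-\alpha_1)$, and $h\le\sum_j|\alpha_j-\alpha_i|$ for every $i$.

**Lemma 3.** There is a constant $C_0$ such that the following holds for a tight round of a regular run. A prime refers to the next round.

(i) If $h(g)>\epsilon+C_0\theta$ and the biases are constants with $|\xi_i|\le\theta$, then no transit occurs. Moreover, $g'=M\tilde g+O(\kappa)$, where $\tilde g$ lists the gaps between the ordered values of $\alpha_i+\xi_i$.

(ii) If $\ell(g)\le\epsilon+(C_0+m+2)\theta$, the bundle can be made calm at cost $O(\theta^2)$.

(iii) If $\ell(g)>\epsilon$, the first channel has bias $-\theta$ and the others are unbiased, then $g_1'\ge g_1+\theta/2$ and $|g'|\le C(|g|+\epsilon)$.

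*Proof.* (i) Suppress transits. By (F1), channel $i$ blocks at the virtual time $\beta_i=\alpha_i+1+\xi_i+O(\kappa)$. These blockages all occur before any channel reopens. Since $dt=n\,dA$, channel $i$ is open for the real time

$$\sum_j\big|[\alpha_i,\beta_i]\cap[\alpha_j,\beta_j]\big|=m-\sum_j|\alpha_i-\alpha_j|+O(\theta)\le m-h(g)+O(\theta).$$

For large $C_0$ this is less than $\tau$, so suppressing transits changed nothing. Between the $i$th and $(i+1)$th blockages there are $m-i$ open channels, which gives the formula for $g'$.

(ii) After $o_m$ and before any blockage, $t-o_1=m[A(t)-\alpha_1]-\ell$. Hence the quantity in (F3) is

$$w=1+\frac{\ell-\epsilon}{m}.$$

By (F3), a common bias $O(\theta)$ suffices. It acts for a virtual time at most 2.

(iii) Now $w>1$. By (F1), the first channel blocks first, before it has been open for a time $\tau$. Its blockage time is $b=o_1+m-\ell+O(\theta)$, and $A(b)\le\alpha_1+1-\theta+2\kappa$. No other channel blocks before the virtual time $\alpha_2+1-2\kappa$. Real time runs at least as fast as virtual time, so $g_1'\ge g_1+\theta-4\kappa$.

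Finally, $o_m\le b-\tau+O(|g|+\epsilon)$. By Eq. (10), all channels have blocked by $b+C(|g|+\epsilon)$. ∎

We call a tight round *critical* if $h(g)\le\epsilon+C_0\theta$.

The map $M$ expands the gaps with $i<m/2$ and does not expand the others. Forcing a critical round into case (ii) could cost $C\epsilon^2$, which is too much for Lemma 2. We shall instead remove the expanding gaps several rounds earlier, while they are still small.

### C. Free flow up to the threshold

We now prove Theorem 2(b). Let $\theta=\epsilon/R$, where $R\ge C_0+1$ is a large integer. Choose an integer $r=O(\ln R)$ such that

$$2m\Big(\frac{m-1}{m+1}\Big)^r\le\frac1R. \tag{12}$$

Next fix $\kappa/\theta$ so small that all errors $O(rm^r\kappa)$ below are less than $\theta/2$. Finally, take $\epsilon_0$ so small that all rounds with $|g|\le C^{R+r}\epsilon$ are tight. These choices depend only on $m$.

We use the following consequence of Lemma 1. The states in which all channels are blocked with ages at most $1/N$ have $\pi$-measure $1/Z$. Without transits, the bundle visits this set within a time $\lceil3Z\rceil t_*$ with probability at least $1-e^{-9/4}>7/8$. The following round is critical, since $\epsilon\ge m/N$. Therefore, from any state of the unbiased bundle and for large $N$,

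$$\Pr\{\text{a transit occurs or a critical round starts within time }N^C\}\ge\tfrac78. \tag{13}$$

The steering has four stages and ends as soon as the bundle is calm.

*Stage 1: reach a round with $|g|=O(\epsilon)$.* Apply no bias, wait for a time $\tau$, and use Eq. (13). If a critical round starts, the stage is complete.

If a transit occurs at time $t$, then by (F4) all channels are open throughout $[t-\tau+y_0,t-y_0]$. If none blocks by $t+y_0$, the bundle is calm. Otherwise let $b$ be the first blockage time after $t-y_0$. Equation (10) with $y=2y_0$ shows that all channels block by $b+2y_0$. The next round thus has $|g|=O(\epsilon)$.

*Stage 2: leave the critical region.* In each round, use Lemma 3(ii) if $\ell\le\epsilon$, and Lemma 3(iii) otherwise. After at most $6R$ rounds, either the bundle is calm or we reach a tight round $\mathcal R_0$ with $g_1\ge3\epsilon$. The cost is $O(R\theta^2)$.

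*Stage 3: wait for an approach.* Apply no bias until the first tight round for which

$$h(M^rg)\le\epsilon+(C_0+1)\theta. \tag{14}$$

This is a stopping time. We show that it occurs within time $N^C$ on every regular run for which the event of Eq. (13), started at $\mathcal R_0$, holds.

First, no transit occurs before a critical round starts. Let $t$ be the time of the first transit after the start of $\mathcal R_0$. By (F4), all channels are open during $[t-\tau+y_0,t-y_0]$, which has virtual length $1-O(\epsilon)$. None has yet lost a particle. By (F1), each therefore opened within a virtual time $O(\epsilon)$, and hence a real time $O(\epsilon)$, before this interval. These openings form a tight round, which is critical by Lemma 3(i).

Equation (13) thus provides a first critical round $\mathcal R_*$, with no transit between the starts of $\mathcal R_0$ and $\mathcal R_*$. We trace the run backward from $\mathcal R_*$.

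Suppose that a round later than $\mathcal R_0$, and not later than $\mathcal R_*$, has small gaps $g$. The $m$ blockages that preceded it lie within a time $O(|g|)$ of one another. The open periods that they ended have virtual length $1+O(\kappa)$, so these periods began within a time $O(|g|+\kappa)$ of one another. They form a tight, noncritical round, whose gaps $g^-$ satisfy

$$g=Mg^-+O(\kappa).$$

This step can be repeated $r$ times. Indeed, if it reached $\mathcal R_0$ sooner, then $M_{11}\ge1$ would give $g_1>2\epsilon$ in $\mathcal R_*$, contradicting criticality. The round $r$ steps before $\mathcal R_*$ satisfies Eq. (14), as required.

*Stage 4: remove the expanding gaps.* For $i<m/2$ we have $M_{ii}\ge(m+1)/(m-1)$. Equations (12) and (14) therefore give

$$\sum_{i<m/2}g_i\le\theta,\qquad\text{and hence}\qquad \ell(g)\le h(g)+m\theta. \tag{15}$$

If the round is critical, Lemma 3(ii) applies. Otherwise give each channel $i\le\lceil m/2\rceil$ the bias $\alpha_{\lceil m/2\rceil}-\alpha_i\le\theta$, and leave the others unbiased.

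By Lemma 3(i), the next round has $g_i'=O(\kappa)$ for $i<m/2$, and $g_i'=(Mg)_i+O(\kappa)$ for the other $i$. Thus Eq. (15) persists, and we can repeat the procedure. If no critical round appears in $r$ repetitions, Eq. (14) gives $h\le\epsilon+(C_0+2)\theta$, and Lemma 3(ii) applies then. The cost of this stage is $O(r\theta^2)$.

The total cost is $O((R+r)\theta^2)=O(\epsilon^2/R)$. For large $R$ it is below $\epsilon^2/(16m^2)=(1-x)^2/16$. The total duration is at most $t_1=N^C$.

Since $\kappa$ is a fixed multiple of $\epsilon\ge m\delta_N$, the bound (9) is below $1/4$ for large $C_*$. The steering therefore succeeds with probability at least $1-\frac18-\frac18-\frac14=\frac12$. Lemma 2 gives $1-P_o\le N^Ce^{-N(1-x)^2/4}$, and increasing $C_*$ absorbs the prefactor. ∎

## IV. Flux optimization

### A. Optimal intensity

We return to the original time units and fix $m\ge2$ and $\tau_b>\tau$. Each channel releases at most $N$ blocked particles per time $\tau_b$, so

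$$J\le \frac{Nm}{\tau_b}+\Lambda q.$$

By Eq. (7), the last term is negligible uniformly for $x\ge1+\delta_N$. For smaller $x$ we use $J\le\Lambda$, and Theorem 2(b) shows that this bound is almost attained at $x=1-\delta_N$. Consequently, as $N\to\infty$, the maximal flux and any intensity $\Lambda_{\max}$ that attains it satisfy

$$J_{\max}=\frac{Nm}{\tau}\big[1+O(\delta_N)\big],\qquad \Lambda_{\max}=\frac{Nm}{\tau}\big[1+O(\delta_N)\big]. \tag{16}$$

This does not require long blockages. In particular $\Lambda_{\max}\tau/N\to N_c$, so the logarithmic fit of Ref. [7] to the position of the maximum cannot persist at large $N$.

### B. Coupled and independent channels

Let $\Delta J$ be the flux of the coupled bundle minus that of $m$ independent channels, each fed at intensity $\Lambda/m$. Theorem 1 applies to both systems with the same $q$, and gives

$$\Delta J=\Lambda\Big[\frac{a}{m+a}-E_m(a)+O(W^{m+3}q)\Big]. \tag{17}$$

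For $m\ge2$ we have $1/E_m(a)>1+m/a$, so the main term is positive. At any fixed $x>1$, coupling therefore gains a flux of order $N$ as $N\to\infty$. At fixed $N$ and high intensity,

$$\Delta J\sim\frac{N^2m(m-1)}{\Lambda\tau_b^2}>0. \tag{18}$$

In the Markovian model with $N=2$ and slow deblocking, independent channels are the more efficient ones at high intensity [5]. Equation (18) shows that, with constant times, the coupled bundle is the more efficient one at all sufficiently high intensities, whatever the capacity and blockage time.

## V. Discussion

The Erlang law found for unit capacity governs a bundle of any capacity once transits are sufficiently rare, with $\Lambda$ replaced by $\Lambda/N$. For fixed $N_c\ge2$, $\tau_b>\tau$ and large $N$, this regime extends down to $\Lambda\tau\approx NN_c$. Just below that intensity almost every particle is accepted. This identifies the position and size of the abrupt change observed in Ref. [7].

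For $N_c\ge3$ and $\tau_b\le K\tau$, we have not determined the limiting flux in the intermediate range $1/N_c\le x<1-\delta_0$, although Eq. (16) excludes a higher maximum there. We have not optimized $\delta_0$ or $K$. Our constants depend on $N_c$, so the results do not cover $N_c\to\infty$ at fixed $N$. The shape of the flux inside the transition window also remains open.

## Appendix A: Relaxation of the bundle without transits

We prove Lemma 1. Let $T=\tau_b+1/\Lambda$, so that $\Lambda T\le W$. For a bounded measurable $f$, put $u_t=S_{T-t}f$. Let $z^i$ be the state obtained from $z$ by an entry into the open channel $i$, and define

$$B_t(z)=\frac\Lambda n\sum_{i\ \rm open}[u_t(z^i)-u_t(z)],\qquad \Gamma_t(z)=\frac\Lambda n\sum_{i\ \rm open}[u_t(z^i)-u_t(z)]^2.$$

Both vanish when $n=0$, and $B_t^2\le\Lambda\Gamma_t$.

Along the stationary process, $u_t$ is a martingale with predictable quadratic variation $\int\Gamma_t\,dt$. Hence

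$$\mathcal E:=\int_0^T\pi(\Gamma_t)\,dt=\operatorname{Var}_\pi f-\operatorname{Var}_\pi(S_Tf). \tag{A1}$$

Let $\phi_tz$ be the state reached from $z$ after a time $t$ without arrivals. The backward equation reads

$$u_0(z)=u_t(\phi_tz)+\int_0^tB_s(\phi_sz)\,ds. \tag{A2}$$

Under $\phi_s$, each factor of $\sigma$ gains a mass at most $\Lambda\tau_b$ at occupancy 0 and gains nothing elsewhere. By Eq. (2), the image of $\pi$ under $\phi_s$ is therefore at most $m!\,W^m\pi$.

For $t\ge\tau_b$, all channels are open in $\phi_tz$. This state is joined to the empty state $\mathbf 0$ by at most $mN$ single entries, through states with all channels open. Each such state has $\pi$-mass at least $W^{-m}$. The Cauchy–Schwarz inequality gives

$$[u_t(\phi_tz)-u_t(\mathbf 0)]^2\le\frac{m^2NW^m}{\Lambda}\,\pi(\Gamma_t). \tag{A3}$$

Average Eq. (A2) over $t\in[\tau_b,T]$ and subtract the constant $\Lambda\int_{\tau_b}^Tu_t(\mathbf 0)\,dt$. Squaring and integrating over $\pi$, we obtain

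$$\operatorname{Var}_\pi(S_Tf)\le\big(2m^2NW^m+2\Lambda T\,m!\,W^m\big)\mathcal E\le D\,\mathcal E,\qquad D=2(m^2+m!)W^{m+1}.$$

Together with Eq. (A1), this yields

$$\operatorname{Var}_\pi(S_Tf)\le\frac{D}{D+1}\operatorname{Var}_\pi f\le e^{-1/(2D)}\operatorname{Var}_\pi f. \tag{A4}$$

It remains to start from an arbitrary state. Every channel that is blocked at time $T$ was blocked by an arrival in $(T-\tau_b,T]$. The joint density of $k$ specified blockage ages is therefore at most $\Lambda^k$. Thus $S_T(z,\cdot)\le\sigma\le Z\pi$, and for $0\le f\le1$,

$$|S_{(j+1)T}f(z)-\pi(f)|\le Z\,\pi\big(|S_{jT}f-\pi(f)|\big)\le Ze^{-j/(4D)}.$$

Take $j=\lceil4D\ln(4Z^2)\rceil$ and $t_*=(j+1)T$. The right side is then at most $1/(4Z)$, and $\Lambda t_*\le CW^{m+3}$. ∎

## Appendix B: Free flow for long blockages

We prove Theorem 2(c), in the units of Sec. III A.

If $\tau<1$, a blockage requires $N$ arrivals in the whole bundle within a time $\tau$. Hence $1-P_o\le N\tau_b\Pr\{\mathrm{Poisson}(N\tau)\ge N-1\}$, which is exponentially small. If $m-\epsilon_0<\tau<m$, part (b) applies.

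We may thus assume $1\le\tau\le m-\epsilon_0$. By Lemma 2 and Eq. (9), it suffices to make every regular run calm at a cost below $\epsilon_0^2/(16m^2)$, with $t_1$ and $\kappa$ independent of $N$.

Let $\gamma_0$ be small, depending only on $m$. Put $\theta=\gamma_0^2$ and $G=C/\gamma_0$, with $C$ large. Let $\kappa=\zeta^2$, where $\zeta$ is chosen last and may depend on $\tau$ and $\tau_b$. The duration and the number of rounds below are bounded independently of $\zeta$. For small $\zeta$, the cost of biases $O(\zeta)$ and the accumulated errors $O(\kappa)$ are therefore negligible.

### 1. Finding a long pause

Give all channels the default bias $\zeta$. Let $L=m(2m+1)$ and assume $\tau_b>L$.

Suppose that a channel stays open for a time $L$. At most $2m$ openings and blockages occur during this time. It therefore contains an interval of length $\tau$ with neither, in which $n\ge1$. By (F2),

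$$\tau/n\le(1+\zeta)(1+\kappa).$$

Since $n$ is an integer, this implies $n\ge\tau$ for small $\zeta$.

Whenever such an interval occurs, we keep the default bias from then on. Until a blockage, $n$ cannot decrease, so every later window of length $\tau$ has virtual length at most 1. All occupancies are then at most $N[1/(1+\zeta)+\kappa]<N$, and the bundle becomes calm. In this step and the next, we may therefore assume that all open periods are shorter than $L$.

Each channel has at most one open period meeting $[0,\tau_b)$. All channels are thus blocked during some interval of length $G_0=(\tau_b-mL)/(m+1)$. The round that follows has

$$o_m-o_1\le\tau_b-G_0.$$

As long as $o_m-o_1<\tau_b-L$, every channel blocks before any opens a second time. Another round then follows, in which $o_m-o_1$ is larger by at most $L$.

We choose $K$ so that $\tau_b>K$ implies $G_0>L(m\lceil2G/\theta\rceil+2)$. This leaves room for all the rounds of the next step. Note that $\tau_b>K\tau$ implies $\tau_b>K$.

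### 2. Separating the channels

Write $d_i=o_{i+1}-o_i$, and let $j$ be the first index with $d_j<G$. Give each channel $i<j$ the bias $-(j+1-i)\theta$. Each of these channels is open alone and blocks within a time less than $1\le\tau$.

All channels are thus blocked just before $o_j$, and we evaluate $w$ at that time. If $w\le1$, then (F3) with the default bias makes the bundle calm. Otherwise give channel $j$ the bias $-\theta$, and keep the default for the later channels. By (F1), channel $j$ blocks before them and before $o_j+\tau$, at a time $b_j$. In particular, no specially biased channel is open throughout an interval of length $\tau$, so the argument of step 1 remains valid.

Every later channel blocks after $b_j+d_j+\theta/2$. There are two cases:

- If $o_{j+1}\le b_j$, then $A(o_{j+1})-A(o_j)=d_j$. By (F1), the virtual time from $b_j$ to the next blockage is at least $d_j+\theta/2$.
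- If $o_{j+1}>b_j$, then $b_j\le o_j+1-\theta+2\kappa$, while no later channel blocks before $o_{j+1}+1$.

Thus $d_j$ increases by at least $\theta/2$. By (F1) and the graded biases, $d_1,\dots,d_{j-1}$ do not decrease. After at most $m\lceil2G/\theta\rceil$ rounds, all gaps are at least $G$. The cost is $O(G\theta)=O(\gamma_0)$.

### 3. Merging the channels

Suppose that the first $\nu$ channels open within a time $O(\kappa)$ of one another. Initially $\nu=1$. At the start of each round we evaluate $w$, and use (F3) with bias $\zeta$ if $w\le1$. This happens at the latest when $\nu=m$, since then $w=\tau/m+O(\kappa)$.

Suppose that $w>1$, so that $\nu<m$. Put $d=d_\nu$ and

$$\gamma=\begin{cases}\gamma_0/\tau_b,&d>m+1,\\ \min(\gamma_0,\,d/\nu),&d\le m+1.\end{cases}$$

Give each channel $i\le\nu$ the bias $-\zeta-[A(o_i)-A(o_1)]$. Give channel $\nu+1$ the bias $-\zeta-\gamma$, and all later channels the bias $-\zeta$. We check below that the later gaps remain larger than $m+1$, so each later channel is open alone.

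Suppress transits for the moment. The first $\nu$ channels block within a time $O(\kappa)$ of one another. Their virtual overlap with channel $\nu+1$ is $y+O(\kappa)$, where $y=\max(0,\,1-\zeta-d/\nu)$. Up to $O(\kappa)$, the open periods of the leading group, of channel $\nu+1$ and of each later channel have the respective lengths

$$\nu(1-\zeta)+y,\qquad 1-\zeta-\gamma+\nu y,\qquad 1-\zeta. \tag{B1}$$

The first is the largest, and it exceeds the second by at least $\gamma$. Since $w>1$, the leading group blocks before $o_1+\tau-\zeta/2$. All open periods are therefore shorter than $\tau$, and suppressing transits changed nothing.

Equation (B1) also shows that $o_m-o_1$ grows by at most $O(\kappa)$ per round, so the succession of rounds continues.

If $\gamma=d/\nu$, channel $\nu+1$ blocks within $O(\kappa)$ of the group and joins it. Otherwise $d$ decreases by at least $\gamma/2$. For each $\nu$, the two ranges of $d$ contribute as follows:

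- The range $d>m+1$ takes $O(\tau_b^2/\gamma_0)$ rounds, each of cost $O(\gamma_0^2/\tau_b^2)$. The gap $d_{\nu+1}$ decreases by at most $O(\kappa)$ per round.
- The range $d\le m+1$ takes $O(1/\gamma_0)$ rounds, each of cost $O(\gamma_0^2)$. The gap $d_{\nu+1}$ decreases by at most $m$ per round.

The gaps after $d_{\nu+1}$ change by $O(\kappa)$ per round. With $G=C/\gamma_0$, all later gaps thus remain above $m+1$, as required.

The total cost of the three steps is $O(\gamma_0)$. It is below $\epsilon_0^2/(16m^2)$ for small $\gamma_0$, and the resulting $K$ depends only on $m$.

### 4. Two channels

For $m=2$, the first two steps are unnecessary. Give both channels the bias $-\zeta$. If neither blocks during a time $\tau_b+\tau$, the bundle becomes calm. If one blocks, the other is either already blocked, or is open alone and blocks within a time $1<\tau_b$. A round therefore starts with $d_1\le\tau_b$.

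Step 3 now applies. It decreases $d_1$, so in each round the second channel blocks before the first reopens. This requires only $\tau_b>\tau$, and we may take $K=1$. ∎
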